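# A Short Proof of the Optimal Submanifold Theorem for Log-linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many-body approximation of a positive tensor sets all high-order natural parameters to zero. Zhou and Sugiyama [2025] set them to a common value $c$ instead. Their main theorem confines every $c$ that performs as well as zero to an explicit interval, which shrinks as the tensor grows. We give a short proof: add a checkerboard of signs to the input and apply Gibbs' inequality. No projection is computed, and no auxiliary model is needed. We recover the theorem with its exact constants at every tensor size, and for each fixed order we improve its rate by a logarithmic factor. The proof also avoids a step that the original argument supports only by counting parameters.

## 1 INTRODUCTION

A log-linear model expands the logarithm of a discrete distribution into interactions among its variables. Applied to a normalized positive tensor, this expansion leads to Legendre decomposition [Sugiyama et al., 2018] and to *many-body approximation* [Ghalamkari et al., 2023]. The latter fits the interactions among at most $h$ modes under the Kullback-Leibler (KL) divergence and fixes the other natural parameters at zero.

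Zhou and Sugiyama [2025] asked whether another constant $c$ could do better. Their main result, Theorem 4, bounds every such $c$. Their argument, the only one we know of, introduces an auxiliary submanifold and computes the projection onto it by Möbius inversion. It estimates the resulting cross-entropy and compares it with that of the closed-form rank-one approximation of Ghalamkari and Sugiyama [2021]. It then returns to the $h$-body model through their Equation (11). That inequality is justified by counting the parameters of two non-nested models, and it does not hold in general (Appendix A.3).

Our proof reads $c$ directly from the model. For example, a $2\times3$ matrix in the one-body model has $\log\mathcal Q_{i_1,i_2}=c\,i_1i_2+f(i_1)+g(i_2)$. Summing against

$$w=\begin{bmatrix}1&0&-1\\-1&0&1\end{bmatrix}$$

cancels $f$ and $g$ and leaves $2c$. Adding a small multiple of $\pm w$ to the data therefore raises the log-likelihood of $\mathcal Q$ in proportion to $|c|$. Gibbs' inequality limits how high the log-likelihood can rise, and so bounds $|c|$.

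The ingredients have precedents. For matrices, the model is the uniform association model of Goodman [1979]. Sign patterns that annihilate low-order interactions are classical; see, e.g., Kahle [2008, Lemma 6]. The closest idea is the bounding-box argument of Singh and Vishnoi [2014, Theorem 2.7], which bounds natural parameters by the entropy divided by the distance of the data from the boundary of the marginal polytope. We use that principle along one explicit direction. From Zhou and Sugiyama we keep the idea of comparing with a fixed member of the zero-constrained model, although the uniform tensor suffices here.

The results are as follows.

- We prove in a few lines a bound on $c$ for every order $h$ and every size (Theorem 2). It implies that the optimal $c$ converges to zero for each fixed order (Corollary 3).
- We deduce the theorem of Zhou and Sugiyama with its exact constants (Theorem 4). One further estimate, Hoeffding's lemma, is needed only to match these constants for tensors with fewer than 64 entries.
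- We show that our rate is optimal for a fixed number of modes, and that convergence can fail if $h$ grows with the tensor (Proposition 5).

## 2 PRELIMINARIES

### 2.1 FORMULATION

Let $d\ge2$ and $\Omega_d=[I_1]\times\cdots\times[I_d]$, where $[I]=\{1,\dots,I\}$ and every $I_k\ge2$. The tensor size is $\tau=\prod_kI_k$. Let $\mathcal S$ be the set of positive tensors on $\Omega_d$ whose entries sum to one. The *natural parameters* of $\mathcal Q\in\mathcal S$ are defined by

$$\log\mathcal Q_i=\sum_{v\le i}\theta_v,\qquad i\in\Omega_d,\tag{1}$$

where $\le$ is the coordinatewise order. All logarithms are natural.

The input $\hat{\mathcal P}\in\mathcal S$ is the normalization of a tensor $\mathcal X$ with $0<a\le\mathcal X_i\le b$. We write $\mathbb E$ for the average over $\Omega_d$ under the *uniform* distribution, and set

$$p=\tau\hat{\mathcal P},\qquad\alpha=\min p,\qquad\beta=\max p,\qquad R=\beta/\alpha .$$

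Thus $\mathbb Ep=1$, $\alpha\le1\le\beta$, and $R\le b/a$.

### 2.2 MANY-BODY APPROXIMATION

For $1\le h\le d$ and $c\in\mathbb R$, the model submanifold and the projection onto it are

$$\mathcal S^c_{\mathcal B_h}=\{\mathcal Q\in\mathcal S\mid\theta_v=c\text{ whenever more than }h\text{ coordinates of }v\text{ exceed }1\},$$

$$\mathcal P^{\mathcal B_h,c}=\operatorname*{argmin}_{\mathcal Q\in\mathcal S^c_{\mathcal B_h}}D_{\rm KL}(\hat{\mathcal P},\mathcal Q),\qquad D_{\rm KL}(\hat{\mathcal P},\mathcal Q)=\sum_i\hat{\mathcal P}_i\log\frac{\hat{\mathcal P}_i}{\mathcal Q_i}.$$

We study the values of $c$ that satisfy

$$D_{\rm KL}(\hat{\mathcal P},\mathcal P^{\mathcal B_h,c})\le D_{\rm KL}(\hat{\mathcal P},\mathcal P^{\mathcal B_h,0}).\tag{2}$$

For $h=d$ no parameter is constrained, and (2) holds for all $c$. For $h<d$ a unique value $c_0$ minimizes the left side (Appendix A.1), and this value satisfies (2).

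## 3 THEORETICAL ANALYSIS

Put $\mu_k=\mathbb E\,i_k=(I_k+1)/2$, $M=\prod_k\mu_k$, and $\rho_k=\mathbb E|i_k-\mu_k|/\mu_k$. Summing an arithmetic progression gives $\rho_k=I_k/(2I_k+2)$ for even $I_k$ and $\rho_k=(I_k-1)/(2I_k)$ for odd $I_k$. In both cases,

$$\rho_k\ge\frac13\qquad\text{and}\qquad\rho_k\ge\frac{I_k-1}{2I_k}.\tag{3}$$

Given $1\le h<d$, choose any set $J\subseteq[d]$ of $h+1$ modes, and define

$$w(i)=\prod_{k\in J}\operatorname{sgn}(i_k-\mu_k),\qquad\rho_J=\prod_{k\in J}\rho_k,$$

with $\operatorname{sgn}0=0$. The checkerboard $w$ extracts $c$ from every member of the model.

**Lemma 1.** *We have $\mathbb Ew=0$, and $\mathbb E[w\log\mathcal Q]=cM\rho_J$ for every $\mathcal Q\in\mathcal S^c_{\mathcal B_h}$.*

All proofs are given in Appendix B. Perturbing the input along $w$ turns this identity into the main estimate.

**Theorem 2.** *If $1\le h<d$ and $c$ satisfies (2), then*

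$$|c|\le\frac{R\log2}{M\rho_J}\le\frac{3^{h+1}R\log 2}{M}.\tag{4}$$

Since $\mu_k\ge\sqrt{I_k}$, we have $M\ge\sqrt\tau$, and convergence follows at once.

**Corollary 3.** *For $1\le h<d$, the optimal value satisfies $|c_0|\le3^{h+1}b/(a\sqrt\tau)$. Hence, for fixed $h$, $a$ and $b$, we have $c_0\to0$ as $\tau\to\infty$, whether the mode lengths or the number of modes grow.*

To state the bound of Zhou and Sugiyama, define $s_{\min}$ and $s_{\max}$ by $\min\hat{\mathcal P}=\tau^{-s_{\min}}$ and $\max\hat{\mathcal P}=\tau^{-s_{\max}}$. For any integers $1\le m_j<I_j$, let

$$l_j=\frac{2^d\,((s_{\min}-1)d+1)\,I_j\,\tau^{s_{\min}-s_{\max}}\log\tau}{(I_j-m_j)(I_j-m_j+1)\prod_{k\ne j}(1+I_k)}.$$

**Theorem 4.** *If $c$ satisfies (2) for every $h=1,\dots,d$, then*

$$|c|\le\min_{j}l_j,\qquad\text{and}\qquad l_j<\frac{2^d(d+1)I_j\,b^2\log\tau}{(I_j-m_j)(I_j-m_j+1)\prod_{k\ne j}(1+I_k)\,a^2}\quad\text{for all }j.\tag{5}$$

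*In fact, either of the following weaker hypotheses suffices:*

*(i) condition (2) holds for a single order $h<d$, and $\tau\ge4^{3^h}$;*

*(ii) condition (2) holds for $h=1$, with no restriction on $\tau$.*

The first assertion is Theorem 4 of Zhou and Sugiyama [2025]. Their discussion also applies the bound to each order separately once the tensor is large enough. Part (i) proves that version with an explicit threshold.

For fixed $h$, Theorem 2 improves on (5) by a factor of order $\log\tau$, because $l_j\ge R\log\tau/M$ by Equation (9) below. The last statement shows the limits of any further improvement.

**Proposition 5.**

*(a) For every shape, there is an input with entries in $[1,e]$ such that $c_0=1/\tau\ge2^{-d}/M$ for all $h<d$.*

*(b) For $I_1=\cdots=I_d=2$ and $h=d-1$, there is an input with entries in $\{1,2\}$ such that $c_0=2^{d-1}\log2$. This exceeds every $l_j$ when $d\ge4$.*

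By (a), the rate $1/M$ is optimal for fixed $d$. By (b), the bound (5) for a single arbitrary order would be false without a size threshold depending on $h$, and convergence is not uniform over all orders.

## 4 CONCLUSION

The optimal constraint value is small because a checkerboard sees $c$ multiplied by the large factor $M\rho_J$ and sees none of the free parameters. Gibbs' inequality bounds this product in terms of the ratio of the largest to the smallest input entry. These two facts replace the projection formulas and model comparisons of the original argument.

## A BACKGROUND AND REMARKS

### A.1 PROJECTIONS

The sets $\mathcal S^c_{\mathcal B_h}$ and $\bigcup_c\mathcal S^c_{\mathcal B_h}$ are affine subspaces in the coordinates $(\theta_v)_{v\ne(1,\dots,1)}$. In these coordinates $D_{\rm KL}(\hat{\mathcal P},\cdot)$ is strictly convex. Its sublevel sets are compact, since $\hat{\mathcal P}>0$ forces every $-\log\mathcal Q_i$ to be bounded on them. Hence $\mathcal P^{\mathcal B_h,c}$ exists and is unique, and so is $c_0$ when $h<d$.

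### A.2 TWO STANDARD INEQUALITIES

*Gibbs' inequality.* If $r\ge0$, $q>0$ and $\mathbb Er=\mathbb Eq=1$, then $\mathbb E[r\log q]\le\mathbb E[r\log r]$, with $0\log0=0$. This follows by averaging $r\log(q/r)\le q-r$.

*Hoeffding's lemma* [Hoeffding, 1963]. If a random variable $Y$ takes values in an interval of length $\Delta$, then $\log\mathrm E\,e^Y\le\mathrm E\,Y+\Delta^2/8$. Given $r>0$ with $\mathbb Er=1$, apply this to $Y=-\log r$ under the distribution $r/\tau$. The left side is zero, so

$$\mathbb E[r\log r]\le\frac18\log^2\frac{\max r}{\min r}.\tag{6}$$

This consequence is familiar in differential privacy [Cesar and Rogers, 2021].

### A.3 THE COMPARISON IN THE ORIGINAL ARGUMENT

This remark is not used in the proofs. The auxiliary model of Zhou and Sugiyama imposes $\theta_v=c$ whenever $v_j>m_j$. Their Equation (11) asserts that, for large tensors, it fits at least as well as $\mathcal S^c_{\mathcal B_h}$.

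Take $c=0$, and let $\mathcal X_i=2$ if $i_j=I_j$ and $\mathcal X_i=1$ otherwise. The $h$-body model fits this input exactly. The auxiliary model does not, because its members are constant in $i_j$ on $\{m_j,\dots,I_j\}$. For this input and this $c$, the comparison fails at every size.

## B PROOFS

**Proof of Lemma 1.** Under $\mathbb E$ the coordinates are independent, and each $\operatorname{sgn}(i_k-\mu_k)$ has mean zero. A function $f$ of at most $h$ coordinates omits some $k\in J$, so $\mathbb E[wf]=0$. In particular, $\mathbb Ew=0$.

There are $i_1\cdots i_d$ indices $v\le i$, so (1) can be written as

$$\log\mathcal Q_i=c\,i_1\cdots i_d+\sum_v(\theta_v-c)\,\mathbf 1[v\le i].$$

Each nonzero term of the sum depends on at most $h$ coordinates of $i$. Since $\mathbb E[i_k\operatorname{sgn}(i_k-\mu_k)]=\mathbb E|i_k-\mu_k|=\mu_k\rho_k$, we obtain $\mathbb E[w\log\mathcal Q]=c\,\mathbb E[w\,i_1\cdots i_d]=cM\rho_J$. ∎

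**Proof of Theorem 2.** Let $q=\tau\mathcal P^{\mathcal B_h,c}$. The uniform tensor belongs to $\mathcal S^0_{\mathcal B_h}$, so by (2) it fits $\hat{\mathcal P}$ no better than $\mathcal P^{\mathcal B_h,c}$ does. That is, $\mathbb E[p\log q]\ge0$.

For $0<t\le\alpha$, the function $r=p+t\operatorname{sgn}(c)\,w$ is nonnegative and has mean one. Lemma 1 and Gibbs' inequality give

$$t\,|c|M\rho_J=\mathbb E[(r-p)\log q]\le\mathbb E[r\log q]\le\mathbb E[r\log r].\tag{7}$$

Take $t=\alpha$. Then $r\le1+\beta\le2^\beta$ because $\beta\ge1$, so the right side is at most $\beta\log2$. Dividing by $\alpha M\rho_J$ and using (3) gives (4). ∎

**Proof of Theorem 4.** It remains to compare constants. Since $\alpha=\tau^{1-s_{\min}}$ and $R=\tau^{s_{\min}-s_{\max}}$, setting

$$L=((s_{\min}-1)d+1)\log\tau=\log(\tau/\alpha^d)\tag{8}$$

gives

$$l_j=\frac{I_j(I_j+1)}{(I_j-m_j)(I_j-m_j+1)}\cdot\frac{RL}{M}\ \ge\ \frac{I_j+1}{I_j-1}\cdot\frac{RL}{M}.\tag{9}$$

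The second inequality in (5) says that $RL<(d+1)(b/a)^2\log\tau$. It holds because $\log(1/\alpha)<R$, $1\le R\le b/a$, and $\log\tau>1$.

For the first inequality, fix $j$ and choose $J$ containing $j$. By (3), $\rho_J\ge3^{-h}(I_j-1)/(2I_j)$. By (9), it therefore suffices to prove

$$|c|M\rho_J\le RK,\qquad\text{where }K=\frac{(1+1/I_j)\,L}{2\cdot3^h}.\tag{10}$$

Theorem 2 gives (10) whenever $K\ge\log2$.

*(i)* Here $L\ge\log\tau\ge2\cdot3^h\log2$, so $K\ge\log2$. This also proves (ii) for $\tau\ge64$.

*(ii)* Let $h=1$ and $\gamma=\max(\alpha,1/2)$. Since $\tau\ge2I_j$ and $d\ge2$,

$$K\ge\frac16\Big(1+\frac1{I_j}\Big)\log\frac{2I_j}{\gamma^2}\ge\frac12\log\frac2\gamma\ge\frac{\log2}{2\gamma}.\tag{11}$$

For the second step, $(1+1/x)\log(2x/\gamma^2)$ is increasing on $x\ge2$, as its derivative is at least $(x+1-\log(8x))/x^2>0$. For the third, $\gamma\log(2/\gamma)$ is concave and equals $\log2$ at both ends of $[1/2,1]$.

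If $\alpha\le1/2$, then (11) gives $K\ge\log2$, and we are done. Otherwise $\gamma=\alpha$, and we take $t=\alpha/2$ in (7). Now $\alpha/2\le r\le\beta+\alpha/2$, so (6) and (11) yield

$$|c|M\rho_J\le\frac{\log^2(1+2R)}{4\alpha}\le\frac{R\log2}{2\alpha}\le RK.$$

To check the middle step, put $z=\log(1+2R)$. Using $1/z\ge1-z/4$ and $z^2\ge2z-1$,

$$\frac{2R}{z^2}=\frac{e^z-1}{z^2}\ge\frac1z+\frac12+\frac z6+\frac{z^2}{24}\ge\frac{35}{24}>\frac1{\log2}.$$

This proves (ii), which contains the first assertion of the theorem. ∎

**Proof of Proposition 5.** If $h<d$ and $\hat{\mathcal P}\in\mathcal S^c_{\mathcal B_h}$, then $c_0=c$, since this value alone gives zero divergence.

*(a)* Let $\mathcal X_i=\exp(i_1\cdots i_d/\tau)$. By (1), $\theta_v=1/\tau$ for all $v\ne(1,\dots,1)$, so $c_0=1/\tau$. Moreover, $M\ge\tau/2^d$.

*(b)* Put $x_k=i_k-1\in\{0,1\}$, and define $\mathcal X$ by

$$\log\mathcal X_i=\frac{\log2}{2}\Big(1+\prod_{k=1}^d(2x_k-1)\Big).$$

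The only constrained parameter is $\theta_{2,\dots,2}$, the coefficient of $x_1\cdots x_d$. Hence $c_0=2^{d-1}\log2$. Here $m_j=1$, $\alpha=2/3$ and $R=2$, so (8) and (9) give $l_j=6d(2/3)^d\log3$. Thus $c_0>l_j$ is equivalent to $3^d>12d\log_23$. This holds at $d=4$, and hence for all $d\ge4$. ∎
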